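\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Exact Phase Transitions of Model RB\\ with Varying Tightness and General Constraint Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model RB is known to have its satisfiability threshold at the first moment bound when the domain size $d$ is a large enough power of the number $n$ of variables and the tightness $p$ is a constant not too close to $1$. We let $p$ vary with $n$. For fixed constraint length $k\ge2$, $d\to\infty$ and $1-p=d^{-\beta+o(1)}$ with $0\le\beta<k-1$, we locate the threshold exactly, provided that $pd\le1-\eps$ or $d^k\ln(1/p)\ge(1+\eps)\ln n$ for some fixed $\eps>0$. The first condition lets $d$ grow arbitrarily slowly, and apart from borderline cases one of the two is necessary. For $\beta=0$ the threshold is the first moment bound. For $\beta>0$ it is strictly smaller: it is the point where the constraint hypergraph acquires a part of density $1/\beta$. When $\ln d/\ln\ln n\to\infty$, we also locate the threshold on every prescribed constraint hypergraph, for any constraint length and tightness.
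\end{abstract}

\section{Introduction}

A random constraint satisfaction problem (CSP) usually turns from satisfiable to unsatisfiable within a narrow range of the number of constraints. The point at which the expected number of solutions falls below one is an upper bound for this transition. The hard part is to decide when this first moment bound is the truth, and what replaces it when it is not.

Model RB, introduced by Xu and Li \cite{XL00}, is a CSP model with growing domains and a standard source of hard instances \cite{XL06}. Xu and Li proved that its threshold equals the first moment bound when the domain is polynomially large and the constraints are not too tight. Fan, Shen and Xu \cite{FSX} allowed the constraint length $k$ to grow, with $k\ln d$ at least of order $\ln n$. For fixed $k$, Liu, Xu and Zhou \cite{LXZ} relaxed both conditions of \cite{XL00}. They showed that the second moment of the number of solutions can give no more, and asked whether the domain can grow more slowly still.

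In this paper, we study that question with the tightness also depending on $n$. For fixed $k$, $d\to\infty$ and $1-p=d^{-\beta+o(1)}$ with $\beta<k-1$, we determine, up to borderline cases, how fast $d$ must grow, and we find the threshold whenever it grows that fast (Theorem \ref{thA}). Two phenomena appear that are absent at constant tightness. Very loose constraints need no rate of growth at all, and for $\beta>0$ the threshold lies strictly below the first moment bound. For domains larger than every power of $\ln n$, we show that the constraint hypergraph need not be random (Theorem \ref{thB}) and that $k$ may vary as well (Theorem \ref{thC}).

The proofs replace the random relations by more strongly correlated ones, which are harder to satisfy but easier to analyse. The replacement, one constraint at a time, follows McDiarmid \cite{McD}. For small domains we combine it with a version of the minimum fragment argument of Park and Pham \cite{PP} that applies to single connected components, and we iterate in the manner of \cite{ALWZ,FKNP}. The main point is that each round uses up a few values of the domain and leaves the tightness unchanged.

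\section{Background and Motivations}

An instance has a set $V$ of $n$ variables with domain $[d]=\{1,\dots,d\}$, and $t$ constraints. Constraint $i$ has a scope $V_i\subseteq V$ and a relation $R_i\subseteq[d]^{V_i}$ of allowed tuples. A solution is an assignment whose restriction to each $V_i$ lies in $R_i$, and $X$ denotes the number of solutions. Given integers $2\le k\le n$ and $1\le q<d^k$, Model RB generates an instance in two steps.

\emph{Step 1.} Draw $V_1,\dots,V_t$ independently and uniformly from the $k$-subsets of $V$.

\emph{Step 2.} Independently for each constraint, forbid a uniformly random set of $q$ tuples.

As in \cite{LXZ}, we write
\[
p=\frac q{d^k},\qquad \tau=\frac1{1-p},\qquad t=rn\ln d,\qquad r_{cr}=\frac1{\ln\tau},
\]
and call $p$ the tightness. All parameters may depend on $n$ unless declared fixed, and w.h.p.\ means with probability tending to $1$. If Step 2 instead forbids each tuple independently with probability $p$, we get Model RD \cite{XL06}. Since $\E[X]=d^{\,n(1-r/r_{cr})}$, the first moment bound is $r_{cr}$. Our starting point is the following result.

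\begin{theorem}[\cite{LXZ}]\label{thold}
Let $k,p,r,\alpha$ be fixed and $d=n^\alpha$. If $(2k-1)\alpha>1$ and $k\ge\frac{\tau\ln\tau}{\tau-1}$, then $\Pr[X>0]$ tends to $1$ for $r<r_{cr}$ and to $0$ for $r>r_{cr}$.
\end{theorem}

The earlier theorem of \cite{XL00} assumed $k\alpha>1$ and $k\ge\tau$. Both papers also give a version with $p$ as the control parameter.

Two obstructions can make an instance unsatisfiable below $r_{cr}$. The first is a \emph{flawed} variable, each of whose values is excluded outright by one of its constraints. Achlioptas et al.\ \cite{Ach} found this obstruction for fixed domains. For binary constraints, Frieze and Molloy \cite{FM} determined the domain growth needed for a nontrivial transition, and the order of magnitude of the threshold.

The second obstruction is a dense part of the hypergraph $H$ of scopes. Let $H[S]$ consist of a set $S\subseteq V$ and the scopes inside it, let $t(S)$ be the number of these scopes, counted with multiplicity, and put
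\[
\rho(H)=\max_{\emptyset\ne S\subseteq V}\frac{t(S)}{|S|}.
\]
Given $H$, the expected number of assignments to $S$ that satisfy the constraints inside $S$ is $d^{|S|}\tau^{-t(S)}$. Markov's inequality for a densest $S$ gives
\begin{equation}\label{upper}
\Pr[X>0\mid H]\le d\,\tau^{-\rho(H)}.
\end{equation}

Some converses to such bounds are known. The closest work on prescribed constraint graphs is by Bernshteyn, Dominik, Kaul and Mudrock \cite{BDKM}, where each edge forbids a random perfect matching of values. They show that $\rho$ determines the threshold sharply when $\rho\ge n^{1-o(1)}$, and within a factor $2$ when $\rho$ exceeds every power of $\ln n$. The general theorem of \cite{FKNP} makes Model RD likely to be satisfiable once $1-p$ exceeds a large multiple of $d^{-1/\rho(H)}\ln t$. This is already accurate enough when $1-p$ is a negative power of $d$ and $\ln d/\ln\ln n\to\infty$. The factor $\ln t$ is too costly, however, for constant tightness or polylogarithmic domains. Our aim is to show that the two obstructions above are essentially the only ones.

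\section{Main Results}

Fix $k\ge2$ and a real number $\ell>1/(k-1)$. Let $c_k(\ell)$ be the value of $t/n$ at which $\rho(H)$ crosses $\ell$ for the random hypergraph of Step 1. Lemma \ref{sparse} shows that this constant exists and lies in $(0,\ell)$. Define
\[
\gamma_k(0)=1,\qquad \gamma_k(\beta)=\beta\,c_k(1/\beta)\in(0,1)\quad\text{for }0<\beta<k-1.
\]

\begin{theorem}\label{thA}
Fix $k\ge2$. Let $d\to\infty$ and $\ln\tau/\ln d\to\beta\in[0,k-1)$. Suppose that
\[
\text{\rm(i)}\ \ \limsup pd<1\qquad\text{or}\qquad
\text{\rm(ii)}\ \ \liminf\frac{d^k\ln(1/p)}{\ln n}>1.
\]
Then
\begin{align}
\lim_{n\to\infty}\Pr[X>0]&=1\quad\text{if }\ \limsup r/r_{cr}<\gamma_k(\beta),\label{sat}\\
\lim_{n\to\infty}\Pr[X>0]&=0\quad\text{if }\ \liminf r/r_{cr}>\gamma_k(\beta).\label{unsat}
\end{align}
\end{theorem}

In the next theorem the scopes are prescribed, and only Step 2 is random.

\begin{theorem}\label{thB}
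Let $H$ be any family of nonempty scopes on $n$ variables. Each variable $v$ may have its own domain size $d_v$, and each constraint $i$ its own tightness $p_i<1$. Let $X_S$ be the number of assignments to $S$ that satisfy the constraints inside $S$, and put $\Lambda=\min_{S\neq\emptyset}\E[X_S]^{1/|S|}$. Then
\begin{equation}\label{universal}
(1-e^{-\Lambda})^n\le\Pr[X>0]\le\Lambda.
\end{equation}
In particular, if all $d_v=d$, all $p_i=p$, and $\ln d/\ln\ln n\to\infty$, then
\begin{align*}
\lim_{n\to\infty}\Pr[X>0]&=1\quad\text{if }\ \limsup\rho(H)\ln\tau/\ln d<1,\\
\lim_{n\to\infty}\Pr[X>0]&=0\quad\text{if }\ \liminf\rho(H)\ln\tau/\ln d>1.
\end{align*}
\end{theorem}

\begin{theorem}\label{thC}
In Model RB, let $k=k(n)\ge2$ be arbitrary. If $\ln d/\ln\ln n\to\infty$ and $\ln\tau=o(k\ln d)$, then $\Pr[X>0]$ tends to $1$ when $\limsup r/r_{cr}<1$ and to $0$ when $\liminf r/r_{cr}>1$.
\end{theorem}

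For constant $p$ and $d=n^\alpha$ we have $\beta=0$ and (ii) holds. Theorem \ref{thA} therefore contains Theorem \ref{thold}, for all $\alpha>0$ and all $k,p$. Since $r/r_{cr}=r\ln\tau$, it also contains the version with $p$ as the control parameter. Condition (i) places no lower bound on the rate of growth of $d$. For $\beta>0$, condition (ii) holds once $d\ge(\ln n)^{1/(k-\beta)+\eps}$.

A regular $k$-uniform hypergraph has $\rho(H)=t/n$. By Theorem \ref{thB}, the threshold on every such hypergraph is $r_{cr}$ when $\ln d/\ln\ln n\to\infty$.

For integer $\ell$ the constant $c_k(\ell)$ has a closed form. By Hall's theorem, $\rho(H)\le\ell$ exactly when each constraint can be assigned to one of its variables so that no variable receives more than $\ell$. The threshold for this property is known \cite[Theorem 1]{Lel}. With $Q(\xi,j)=\Pr[\mathrm{Poisson}(\xi)\ge j]$, it is
\[
c_k(\ell)=\frac{\xi}{k\,Q(\xi,\ell)^{k-1}},\qquad\text{where $\xi>0$ solves}\quad\frac{\xi\,Q(\xi,\ell)}{Q(\xi,\ell+1)}=k\ell.
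\]
(The scopes in \cite{Lel} are distinct. For $t=O(n)$ ours are distinct with probability bounded away from $0$, so the thresholds agree.) The numerical values in \cite{Die} give the following table of $\gamma_k(\beta)$, rounded to five places.

\begin{center}
\begin{tabular}{cccccc}
$k$&$\beta=1$&$\beta=1/2$&$\beta=1/3$&$\beta=1/4$&$\beta=0$\\ \hline
2&--&0.89701&0.95915&0.98037&1\\
3&0.91794&0.98820&0.99729&0.99925&1\\
4&0.97677&0.99824&0.99980&0.99997&1
\end{tabular}
\end{center}

Claims \ref{clA}, \ref{clB} and \ref{clC} show in what sense the hypotheses of the three theorems are necessary.

\section{Some Lemmas}

Let $R$ be a relation produced by Step 2, with $q=pN$ of its $N$ tuples forbidden. A set $\Pi$ of tuples misses $R$ with probability $\prod_{h=0}^{|\Pi|-1}\frac{q-h}{N-h}$ if $|\Pi|\le q$, and with probability $0$ otherwise. Each factor is at most $p$, so for disjoint $\Pi_1,\Pi_2$,
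\begin{equation}\label{miss}
\Pr[R\cap(\Pi_1\cup\Pi_2)=\emptyset]\le p^{|\Pi_1|}\Pr[R\cap\Pi_2=\emptyset].
\end{equation}
In particular, $\Pr[R\cap\Pi=\emptyset]\le p^{|\Pi|}$.

\begin{lemma}\label{compare}
Let $I$ and $I'$ have the same variables, domains and scopes, and independent random relations $(R_i)$ and $(R_i')$ respectively. Suppose that $\Pr[R_i\cap\Pi=\emptyset]\le\Pr[R_i'\cap\Pi=\emptyset]$ for all $i$ and $\Pi$. Then $I$ is at least as likely to be satisfiable as $I'$.
\end{lemma}

\begin{proof}
Take $I$ and $I'$ independent, and replace $R_i$ by $R'_i$ for one $i$ at a time. At step $i$, condition on all the other current relations, and let $\Pi$ be the set of restrictions to $V_i$ of their common solutions. The instance is satisfiable exactly when the $i$th relation meets $\Pi$. So the step cannot increase the probability of satisfiability.
\end{proof}

The next lemma is the standard fractional form of Hall's theorem.

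\begin{lemma}\label{flow}
Let $w_i,a_v\ge0$ satisfy $\sum_{i:V_i\subseteq S}w_i\le\sum_{v\in S}a_v$ for all $S\subseteq V$. Then there are $w_{i,v}\ge0$, for $v\in V_i$, with $\sum_vw_{i,v}=w_i$ and $\sum_iw_{i,v}\le a_v$.
\end{lemma}

\begin{proof}
Join a source to each $i$ with capacity $w_i$, each $i$ to each $v\in V_i$ with infinite capacity, and each $v$ to a sink with capacity $a_v$. If $S$ is the set of variables on the source side of a finite cut, then the cut has capacity at least $\sum_{V_i\not\subseteq S}w_i+\sum_{v\in S}a_v\ge\sum_iw_i$. Apply the max-flow min-cut theorem.
\end{proof}

In Lemmas \ref{split} and \ref{forest}, $H$ is a given $k$-uniform hypergraph and the relations come from Step 2. For $U\subseteq V$ and $1\le m\le d$, let $u(U,m)$ be the probability that no assignment in $[m]^U$ satisfies all constraints inside $U$. Thus $u(V,d)=\Pr[X=0\mid H]$ and $u(\emptyset,m)=0$. The key lemma says that by giving up $b$ values we may pass to a subset of the variables.

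\begin{lemma}\label{split}
Let $U\subseteq V$, and let $m,b\ge1$ be integers with $m+b\le d$. There is a random set $S\subseteq U$ such that
\begin{equation}\label{recursion}
u(U,m+b)\le\E\,u(S,m),
\end{equation}
and, for every $C\subseteq U$,
\begin{equation}\label{component}
\Pr[C\text{ is a union of components of }H[S]]\le\frac{\tau^{t(C)}}{b^{|C|}}\min\{1,\ 2^{t(C)}p^{|C|/k}\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $A=\{m+1,\dots,m+b\}$ and fix a value $*\in A$. Let $\Gamma$ be a Model RD instance on $H[U]$ with domain $A$ and tightness $p$. For $T\subseteq U$, obtain $\Gamma^T$ from $\Gamma$ by allowing the tuple $(*,\dots,*)$ in every constraint inside $T$. Call $T$ \emph{sufficient} if $\Gamma^T$ is satisfiable. The set $U$ is sufficient. Let $S$ be a sufficient set of minimum size, chosen by a fixed rule, and let $\sigma$ solve $\Gamma^S$.

The scopes of the constraints of $\Gamma$ violated by $\sigma$ have as their union a sufficient subset of $S$, which must be $S$ itself. Hence $\sigma\equiv*$ on $S$, and $S$ is covered by constraints inside $S$ that forbid $(*,\dots,*)$ in $\Gamma$.

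(1) To prove \eqref{recursion}, define relations $R'_i$ on the domain $[m+b]$, for the constraints inside $U$. On $[m]^{V_i}$, let $R_i'$ agree with a copy of $R_i$; the copies are independent of each other and of $\Gamma$. For any other tuple, replace its entries from $[m]$ by $*$, and allow the tuple if and only if $\Gamma$ allows the result.

Given a set $\Pi$ of tuples, put $\Pi_2=\Pi\cap[m]^{V_i}$ and $\Pi_1=\Pi\setminus\Pi_2$. The tuples of $\Pi_1$ refer to at most $|\Pi_1|$ tuples of $\Gamma$, so by \eqref{miss},
\[
\Pr[R_i'\cap\Pi=\emptyset]\ge p^{|\Pi_1|}\Pr[R_i\cap\Pi_2=\emptyset]\ge\Pr[R_i\cap\Pi=\emptyset].
\]
Given $\Gamma$, with probability $1-u(S,m)$ some $\sigma'\in[m]^S$ satisfies all $R_i'$ with $V_i\subseteq S$. Use $\sigma'$ on $S$ and $\sigma$ on $U\setminus S$. A scope not inside $S$ then carries a tuple with an entry in $A$. The replacement turns this tuple into $\sigma|_{V_i}$, which $\Gamma$ allows. So all the $R_i'$ are satisfied, and Lemma \ref{compare} gives \eqref{recursion}.

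(2) To prove \eqref{component}, fix $C\neq\emptyset$. For an instance $\Phi$ on $H[U]$ with domain $A$, and for $a\in A^C$, let $f_\Phi(a)$ be the least size of a set $T\subseteq U\setminus C$ such that $\Phi^T$ has a solution extending $a$. Put $f_\Phi(a)=\infty$ if there is no such set. Let $\mathcal G_a$ be the set of $\Phi$ for which $a$ is the unique minimizer of $f_\Phi$.

The sets $\mathcal G_a$ are disjoint. Permuting the values of a variable in $C$ preserves the law of $\Gamma$ and commutes with $\Phi\mapsto\Phi^T$ for $T\subseteq U\setminus C$. So these sets are equally likely, and $\Pr[\Gamma\in\mathcal G_*]\le b^{-|C|}$, where $\mathcal G_*$ corresponds to $a\equiv*$. The law of $\Gamma^C$ is that of $\Gamma$ conditioned on an event of probability $\tau^{-t(C)}$. Therefore
\begin{equation}\label{planted}
\Pr[\Gamma^C\in\mathcal G_*]\le\tau^{t(C)}b^{-|C|}.
\end{equation}

Suppose that $C$ is a union of components of $H[S]$. Then $(\Gamma^C)^{S\setminus C}=\Gamma^S$, so $\min f_{\Gamma^C}\le|S|-|C|$. If $\chi$ solves $(\Gamma^C)^T$ for some $T\subseteq U\setminus C$ with $|T|\le|S|-|C|$, then $T\cup\{v\in C:\chi(v)=*\}$ is sufficient. The minimality of $|S|$ forces $\chi\equiv*$ on $C$. Hence $\Gamma^C\in\mathcal G_*$.

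Moreover, by the covering property above, at least $|C|/k$ constraints inside $C$ forbid $(*,\dots,*)$ in $\Gamma$. This last event is independent of $\Gamma^C$ and has probability at most $\min\{1,2^{t(C)}p^{|C|/k}\}$. With \eqref{planted}, this proves \eqref{component}.
\end{proof}

A hypergraph is a \emph{forest} if its variable--constraint incidence graph has no cycle.

\begin{lemma}\label{forest}
For fixed $k\ge2$ and $0<\eps\le1/2$ there is a constant $K$ with the following property. If $H[S]$ is a forest with degrees at most $\Delta$, where $\Delta\ge1$, and if $m\ge2$ and $\omega:=m^{k-1}\ln(1/p)\ge K\ln(\Delta m)$, then
\[
u(S,m)\le2|S|\exp\{-(1-\eps)^2m^k\ln(1/p)\}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{compare} we may use Model RD relations on $[m]$. Root each component at a variable. A value of $v$ is \emph{dead} if it does not extend to a solution of the constraints below $v$. Let $Y_v$ be the number of dead values, and call $v$ \emph{bad} if $Y_v>(1-\eps)m$. Let $G_v$ be the event that no variable strictly below $v$ is bad. With $\lambda=(1-\eps)\omega$, we show by induction from the leaves that
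\begin{equation}\label{laplace}
\E[e^{\lambda Y_v}\mathbf 1_{G_v}]\le2.
\end{equation}

For a leaf, $Y_v=0$. Otherwise, consider a constraint $i$ directly below $v$, with other variables $v_1,\dots,v_{k-1}$. Let $Z_i$ count the values of $v$ that form no allowed tuple with live values of $v_1,\dots,v_{k-1}$. Put $y=\prod_h(1-Y_{v_h}/m)$. Given the constraints strictly below $i$, the variable $Z_i$ is binomial with parameters $m$ and $e^{-\omega y}$. So the conditional mean of $e^{\lambda Z_i}$ is at most $(1+e^{\lambda-\omega y})^m$.

Let $G'_i$ be the event that no variable below $i$ is bad. On $G_i'$ we have $y\ge\eps^{k-1}$, and there are two cases.

(1) If $y\ge1-\eps/2$, the conditional mean is at most $\exp(me^{-\eps\omega/2})$.

(2) If $\eps^{k-1}\le y<1-\eps/2$, then both $0$ and $\lambda-\omega y=\lambda(1-y)-\eps\omega y$ are at most $\lambda(1-y)-\eps^k\omega/2$. Since $m(1-y)\le\sum_hY_{v_h}$, the conditional mean is at most $(2e^{-\eps^k\omega/2})^m\prod_he^{\lambda Y_{v_h}}$.

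The subtrees of the $v_h$ are independent, so the induction hypothesis gives
\[
\E[e^{\lambda Z_i}\mathbf 1_{G_i'}]\le\exp(me^{-\eps\omega/2})+2^{k-1}(2e^{-\eps^k\omega/2})^m\le1+\frac1{2\Delta}
\]
if $K$ is large enough. Now $Y_v\le\sum_iZ_i$ and $G_v=\bigcap_iG'_i$, and different $i$ involve disjoint sets of constraints. Thus the left side of \eqref{laplace} is at most $(1+\frac1{2\Delta})^\Delta<2$.

If there is no solution, some root is bad, and a lowest bad variable $v$ satisfies $G_v$. By \eqref{laplace}, a given $v$ is bad and satisfies $G_v$ with probability at most $2e^{-\lambda(1-\eps)m}$. Sum over $v$.
\end{proof}

In the remaining lemmas, $H$ is the random hypergraph of Step 1.

\begin{lemma}\label{count}
Let $c=t/n$, $1\le s\le n$, $\mu=s/n$ and $\ell\ge ec\mu^{k-1}$. The expected number of sets $S$ with $|S|=s$ and $t(S)\ge\ell s$ is at most
$\big[e\,(ec/\ell)^\ell\mu^{(k-1)\ell-1}\big]^s$.
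\end{lemma}

\begin{proof}
A scope lies in a given $S$ with probability at most $\mu^k$. With $j=\lceil\ell s\rceil$, the expectation is at most
\[
\binom ns\binom tj\mu^{kj}\le\Big(\frac e\mu\Big)^s\Big(\frac{ec\mu^{k-1}}\ell\Big)^j\le\Big(\frac e\mu\Big)^s\Big(\frac{ec\mu^{k-1}}\ell\Big)^{\ell s}.\qedhere
\]
\end{proof}

\begin{lemma}\label{dense}
Let $k=k(n)\ge2$ and $kt/n\to\infty$. For each fixed $\eps>0$, w.h.p.\ $\rho(H)\le(1+\eps)t/n$.
\end{lemma}

\begin{proof}
Put $c=t/n$ and $\mu_0=1/(1+\eps)$. A set of size $s=\mu n$ with $t(S)>(1+\eps)cs$ must have $\mu\le\mu_0$. For a given set of such a size, $t(S)$ is binomial with mean at most $csy$, where $y=\mu^{k-1}\le\mu_0$. Hence
\[
\Pr[t(S)\ge cs]\le y^{cs}\,\E[y^{-t(S)}]\le(ye^{1-y})^{cs}\le y^{acs}
\]
for some $a=a(\eps)>0$. Also $\binom ns\le(e/\mu)^s\le\mu^{-a's}$ for some $a'=a'(\eps)$. For large $n$, the union bound is at most $\sum_{s\ge1}\mu_0^{(a(k-1)c-a')s}=o(1)$.
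\end{proof}

Convergence of the maximum density of sparse random graphs and hypergraphs is due to Anantharam and Salez \cite{AS} and to Delgosha and Anantharam \cite{DA}. We need strict inequalities on both sides of the critical point, so we include a proof.

\begin{lemma}\label{sparse}
Fix $k\ge2$ and $\ell>1/(k-1)$. There is a constant $c_k(\ell)\in(0,\ell)$ with the following property. If $t/n\to c\in(0,\infty)$, then for some $\delta>0$, w.h.p.\ $\rho(H)\le\ell-\delta$ when $c<c_k(\ell)$, and w.h.p.\ $\rho(H)\ge\ell+\delta$ when $c>c_k(\ell)$.
\end{lemma}

\begin{proof}
(1) Let $M=\max_{S\subseteq V}(t(S)-\ell|S|)\geq 0$. We first show that $M/n$ converges in probability to a constant $\phi(c)$. For $z\in[0,1]^V$ put
\[
F(z)=\sum_i\min_{v\in V_i}z_v-\ell\sum_vz_v.
\]
This is an average of $t(S)-\ell|S|$ over the level sets of $z$, so $\max F=M$. Let $z^*$ attain the maximum.

Let each constraint share one unit equally among those of its variables where $z$ is least, and let $g_v(z)$ be the amount received by $v$, minus $\ell$. Then $M\le F(z)+\langle g(z),z^*-z\rangle$. Also $\|g(z)\|_2^2\le W:=\sum_v(\deg v+\ell)^2$, and $\E W=O(n)$.

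Fix an integer $J\ge1$. Let $z^0=0$, and obtain $z^{j+1}$ by truncating the coordinates of $z^j+g(z^j)/\sqrt J$ to $[0,1]$. Then
\[
\|z^{j+1}-z^*\|_2^2\le\|z^j-z^*\|_2^2-\frac{2(M-F(z^j))}{\sqrt J}+\frac WJ.
\]
Summing over $j<J$ gives
\[
0\le M-\frac1J\sum_{j<J}F(z^j)\le\frac{n+W}{2\sqrt J}.
\]
Each $F(z^j)$ is a sum over $v$ of terms that are bounded by $\deg v+\ell$ and depend only on the isomorphism type of the ball of radius $J+1$ around $v$. The empirical distribution of these balls converges in probability to that of the Galton--Watson hypertree with $\mathrm{Poisson}(kc)$ branching. Since $\E W=O(n)$, it follows that $F(z^j)/n$ converges in probability to a constant. Letting $J\to\infty$ shows that $M/n$ does too.

(2) Fix $\ell_0\in(\frac1{k-1},\ell)$ and apply Lemma \ref{count} with $\ell_0$. There is $\eta>0$ such that, for $\mu\le\eta$, the lemma applies and its bracket is at most $1/2$. The bracket also tends to $0$ for each fixed $s$. So w.h.p.\ every set with $0<|S|\le\eta n$ has $t(S)<\ell_0|S|$. For small $c$ we can take $\eta=1$, and then $\phi(c)=0$.

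The function $\phi$ is nondecreasing. The set of non-isolated variables shows that $\phi(c)\ge c-\ell(1-e^{-kc})$, which is positive for $c$ slightly below $\ell$. Hence $c_k(\ell):=\sup\{c:\phi(c)=0\}$ lies in $(0,\ell)$.

(3) If $c>c_k(\ell)$, then w.h.p.\ $M\ge\phi(c)n/2>0$, so $\rho(H)\ge\ell+\phi(c)/2$.

If $c<c_k(\ell)$, choose $c'\in(c,c_k(\ell))$ and put $\delta=\min\{\ell-\ell_0,(c'-c)\eta^k/4\}$. By (2), w.h.p.\ any set with $t(S)>(\ell-\delta)|S|$ has $|S|>\eta n$. If such a set exists, fix one and add $\lfloor(c'-c)n\rfloor$ new random scopes. W.h.p.\ at least $2\delta n$ of them fall inside it, so the enlarged hypergraph has $M\ge\delta n$. This has probability $o(1)$ because $\phi(c')=0$. Hence w.h.p.\ $\rho(H)\le\ell-\delta$.
\end{proof}

\section{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{thA}]
The probability of satisfiability is nonincreasing in $t$. We may therefore take $t=\lfloor\kappa n\ln d/\ln\tau\rfloor$ for a positive constant $\kappa\ne\gamma_k(\beta)$. Put $c=t/n$. Then $c\to\infty$ if $\beta=0$, and $c\to\kappa/\beta$ if $\beta>0$.

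Let $\kappa>\gamma_k(\beta)$. Then w.h.p.\ $\rho(H)\ln\tau\ge(1+\delta)\ln d$ for a constant $\delta>0$. This follows from $\rho(H)\ge c$ if $\beta=0$, and from Lemma \ref{sparse} if $\beta>0$. So \eqref{upper} gives \eqref{unsat}.

Now let $\kappa<\gamma_k(\beta)$. By Lemmas \ref{dense} and \ref{sparse}, there is a constant $\delta\in(0,1)$ such that w.h.p.
\begin{equation}\label{P1}
\tau^{t(C)}\le d^{(1-\delta)|C|}\qquad\text{for all }C\subseteq V.
\end{equation}
Let $L=\lfloor d^{\delta/2}\rfloor$, and call $C$ \emph{small} if $|C|\le2^{-L/2}n$. As $\ln\tau\ge p$, we have
\begin{equation}\label{cbound}
c\le\frac{\ln d}p\le d^k\ln d.
\end{equation}
The factor $2^{-L/2}$ is smaller than every fixed power of $1/d$. So Lemma \ref{count} with $\ell=2$ shows that w.h.p.
\begin{equation}\label{P2}
t(C)<2|C|\qquad\text{for all small }C\ne\emptyset.
\end{equation}
For $H$ satisfying \eqref{P1} and \eqref{P2}, we bound $u(V,d)$ in three stages.

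(1) \emph{Reduction to a small set.} Apply Lemma \ref{split} with $b=\lceil4d^{1-\delta}\rceil$ to any set $U$. By \eqref{component} and \eqref{P1}, $\Pr[S=C]\le4^{-|C|}$ for all $C\subseteq U$. Thus $\E[4^{|S|}]\le2^{|U|}$, and Jensen's inequality gives $\E|S|\le|U|/2$.

Do this $L$ times in succession, starting from $V$. We obtain a random set $U$ with
\[
\E|U|\le2^{-L}n,\qquad u(V,d)\le\E\,u(U,m_1),\qquad m_1=d-Lb=(1-o(1))d.
\]
By Markov's inequality, $U$ is small with probability at least $1-2^{-L/2}$.

Suppose that $q<\sqrt d$ and $U$ is small. By \eqref{P2}, every nonempty $H[C]$ with $C\subseteq U$ has a variable of degree less than $2k$. So $U$ can be ordered so that each variable comes last in fewer than $2k$ constraints inside $U$. Once the earlier variables are assigned, these constraints exclude fewer than $2kq<m_1$ values. Hence $u(U,m_1)=0$, which settles this case. From now on, let $q\ge\sqrt d$.

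(2) \emph{Reduction to a forest.} When $U$ is small, apply Lemma \ref{split} once more, now giving up $\lceil d/\ln d\rceil$ values. This yields $S\subseteq U$ with $u(U,m_1)\le\E\,u(S,m)$, where $m=(1-o(1))d$. By \eqref{component}, \eqref{P1} and \eqref{P2}, a given set $C$ is a component of $H[S]$ with conditional probability at most $\zeta^{|C|}$, where
\[
\zeta=\min\Big\{\frac{\ln d}{d^\delta},\ \frac{4\tau^2p^{1/k}\ln d}d\Big\}.
\]

We check that $\zeta c^{1/(k-1)}\to0$, using \eqref{cbound}. If $p\ge d^{-\delta/2}$, the first term gives $\zeta c^{1/(k-1)}\le d^{-\delta/2}\ln^2d$. Otherwise $\tau\le2$, and since $1/p\le d^{k-1/2}$, the second term gives
\[
\zeta c^{1/(k-1)}\le\frac{16\ln^2d}d\;p^{-\frac1{k(k-1)}}\le16\,d^{-1/4}\ln^2d.
\]

If a component $C$ contains a cycle, its incidence graph has at least as many edges as vertices, so $t(C)\ge|C|/(k-1)$. By Lemma \ref{count} with $\ell=1/(k-1)$, the expected number of small $s$-sets satisfying this inequality is at most $(K_1c^{1/(k-1)})^s$, where $K_1$ depends only on $k$. Averaging over $H$, the probability that this stage is reached and $H[S]$ is not a forest is at most
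\[
\sum_{s\ge1}\big(K_1\zeta c^{1/(k-1)}\big)^s=o(1).
\]

(3) \emph{Solving the forest.} Under (i) we have $q<m^{k-1}$ for large $n$. So in any constraint, each value in $[m]$ of each variable extends to an allowed tuple in $[m]^k$. A forest can then be solved from the roots downwards, and $u(S,m)=0$.

Under (ii) we have $\ln n\le d^k\ln(1/p)\le kd^k\ln d$ for large $n$. Put $\Delta=d^{k+1}$. By \eqref{cbound}, the probability that $H$ has a degree of at least $\Delta$ is at most $n(ekc/\Delta)^\Delta\le ne^{-\Delta}=o(1)$. Also
\[
m^{k-1}\ln(1/p)\ge m^{k-1}(1-p)=d^{\,k-1-\beta-o(1)},
\]
which grows faster than $\ln(\Delta m)$. So Lemma \ref{forest} applies for every fixed $\eps$. By (ii), for small enough $\eps$,
\[
u(S,m)\le2n\exp\{-(1-\eps)^2m^k\ln(1/p)\}=o(1).
\]

All exceptional events above have probability $o(1)$. Hence $\Pr[X=0]=\E\,u(V,d)=o(1)$, which proves \eqref{sat}.
\end{proof}

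\begin{proof}[Proof of Theorem \ref{thB}]
If $\Lambda\le1$ and $S$ attains the minimum, then $\Pr[X>0]\le\E[X_S]=\Lambda^{|S|}\le\Lambda$. For $\Lambda>1$ the upper bound is trivial.

For the lower bound, put $w_i=-\ln(1-p_i)$ and $a_v=\ln(d_v/\Lambda)$. Since
\[
\Lambda^{|S|}\le\E[X_S]=\prod_{v\in S}d_v\prod_{i:V_i\subseteq S}(1-p_i)
\]
for all $S$, we have $a_v\ge0$, and Lemma \ref{flow} provides numbers $w_{i,v}$. For each $i$ and $v\in V_i$, form a list $L_{i,v}$ that contains each value of $v$ with probability $e^{-w_{i,v}}$, all choices being independent. Let
\[
R_i'=\prod_{v\in V_i}L_{i,v}.
\]
A given tuple is absent from $R'_i$ with probability $p_i$, and its absence is a decreasing event. Harris's inequality \cite{Har} states that decreasing events of independent Bernoulli variables are positively correlated. Hence
\[
\Pr[R_i'\cap\Pi=\emptyset]\ge p_i^{|\Pi|}\ge\Pr[R_i\cap\Pi=\emptyset],
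\]
and Lemma \ref{compare} applies.

The instance $(R'_i)$ is satisfiable exactly when each variable has a value that lies in all of its lists. The values do so independently, a value of $v$ with probability at least $e^{-a_v}=\Lambda/d_v$. Therefore
\[
\Pr[X>0]\ge\prod_v\big(1-(1-\Lambda/d_v)^{d_v}\big)\ge(1-e^{-\Lambda})^n.
\]

With equal domains and tightnesses, $\Lambda=d^{\,1-\rho(H)\ln\tau/\ln d}$. If $\ln d/\ln\ln n\to\infty$, then $d^\delta\ge2\ln n$ for every fixed $\delta>0$ and large $n$. The two limits follow from \eqref{universal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thC}]
Above $r_{cr}$ we have $\E[X]\to0$. Below it, we may take $t=\lfloor\kappa n\ln d/\ln\tau\rfloor$ with $\kappa\in(0,1)$ fixed. Then $kt/n\to\infty$. By Lemma \ref{dense}, w.h.p.\ $\rho(H)\ln\tau/\ln d\le(1+\kappa)/2$. Apply Theorem \ref{thB} conditionally on $H$.
\end{proof}

\begin{remark}
For $\beta>k-1$, with $k$ fixed and $d\to\infty$, the instance is w.h.p.\ unsatisfiable whenever $\liminf r/r_{cr}>0$. Indeed, $t/n$ is then bounded away from $0$, so for each fixed $j$ some variable has degree at least $j$ w.h.p. This gives $\rho(H)\ge j/((k-1)j+1)$, and the right side of \eqref{upper} tends to $0$ if $j$ is large. The following claims concern the other hypotheses.
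\end{remark}

\begin{claim}\label{clA}
Fix $k\ge2$. Let $d\to\infty$, $pd\ge1$ and $\limsup d^k\ln(1/p)/\ln n<1$. Then $\Pr[X>0]\to0$ whenever $\liminf r/r_{cr}>0$.
\end{claim}

\begin{claim}\label{clB}
Fix $k\ge2$, and let $p$ be bounded away from $0$ and $1$. If $d\to\infty$ and $\ln d=O(\ln\ln n)$, then there are $k$-uniform hypergraphs $H$, without repeated scopes, for which $\limsup\rho(H)\ln\tau/\ln d<1$ and $\Pr[X>0]\to0$.
\end{claim}

\begin{claim}\label{clC}
Let $d\to\infty$, $k\le n/2$ and $k\ln d\le K\ln\tau$ for a constant $K$. Then there is a constant $\kappa<1$ such that $\Pr[X>0]\to0$ whenever $r\ge\kappa r_{cr}$.
\end{claim}

\begin{proof}[Proof of Claim \ref{clA}]
We look for a flawed variable, as in \cite{Ach}. Let $N=d^k$, and fix $\delta>0$ with $N\ln(1/p)\le(1-\delta)\ln n$ for large $n$. Passing to subsequences, assume that either $p\to0$ or $p$ is bounded away from $0$.

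We split $[d]$ into $j$ blocks. Given a constraint containing $v$, a block of $h$ values of $v$ corresponds to $a=hd^{k-1}$ tuples. We choose the blocks so that these tuples are all forbidden with probability at least $p^{(1+\delta)a}$.

(1) If $p\to0$, use $j\le3/p$ blocks of size at most $\lfloor pd\rfloor$. Then $a\le q$, and $q(q-1)\cdots(q-a+1)\ge(q!)^{a/q}\ge(q/e)^a$. So the probability is at least $(p/e)^a\ge p^{(1+\delta)a}$. Here $t/n$ is at least of order $(\ln d)/p$, so $j=o(t/n)$.

(2) If $p$ is bounded away from $0$, use a large constant number $j$ of nearly equal blocks, so that $a\le\delta(q-a)$. The probability is at least $(\frac{q-a}{N-a})^a$. As $1-p\le\ln(1/p)$,
\[
\frac{N-a}{q-a}=\frac1p\Big(1+\frac{(1-p)a}{q-a}\Big)\le p^{-1-\delta}.
\]
Here $t/n$ is bounded away from $0$, because $\tau\le d^k$.

Assign each constraint to a uniformly random variable of its scope. In both cases, a given variable receives at least $j$ constraints with probability bounded away from $0$. The numbers received are multinomial, so these events are pairwise negatively correlated. By Chebyshev's inequality, w.h.p.\ a positive proportion of the variables receive at least $j$ constraints.

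For each such variable, match $j$ of its constraints with the $j$ blocks. Every block is excluded by its constraint with probability at least $p^{(1+\delta)N}\ge n^{-1+\delta^2}$, independently for different variables. So w.h.p.\ some variable is flawed.
\end{proof}

\begin{proof}[Proof of Claim \ref{clB}]
Let $\lambda=\min\{\sqrt d,\frac12\ln n\}$, and let $j=O(\ln d)$ be the least integer with $d\tau^{-j}\le\lambda$. Take disjoint $(k-1)$-sets $W_1,\dots,W_j$ with union $W$. Use the scopes $W_h\cup\{v\}$ for all $h\le j$ and $v\notin W$. Then $\rho(H)\le j$, so $d\tau^{-\rho(H)}\ge\lambda/\tau$. This is at least a fixed positive power of $d$, which gives the condition on $\rho(H)$.

Fix an assignment to $W$. Only $d$ tuples of each constraint remain relevant. Any pattern of allowed and forbidden tuples among them has probability at least $\theta$ times its probability in Model RD, where
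\[
\theta=\Big(1-\frac d{\min\{q,d^k-q\}}\Big)^d
\]
is bounded away from $0$. So each $v\notin W$, independently, has no admissible value with probability at least $\theta^j(1-\tau^{-j})^d\ge n^{-1/2-o(1)}$. Hence $\Pr[X>0]\le d^{|W|}\exp(-n^{1/2-o(1)})\to0$.
\end{proof}

\begin{proof}[Proof of Claim \ref{clC}]
Put $\eta=\frac12e^{-2(K+1)}$ and $\kappa=1-\eta/2$. We may take $t=\lceil\kappa n\ln d/\ln\tau\rceil$, so that $kt/n\le K+1$. A variable is isolated with probability $(1-k/n)^t\ge2\eta$, and these events are pairwise negatively correlated. So w.h.p.\ at least $\eta n$ variables are isolated, and $\rho(H)\ge t/((1-\eta)n)$. The right side of \eqref{upper} is then at most $d^{\,1-\kappa/(1-\eta)}\to0$.
\end{proof}

\section{Conclusions}

For fixed $k$, $d\to\infty$ and $1-p=d^{-\beta+o(1)}$ with $\beta<k-1$, we have shown that Model RB has the exact threshold $\gamma_k(\beta)r_{cr}$ under either of the conditions $\limsup pd<1$ and $\liminf d^k\ln(1/p)/\ln n>1$. This threshold equals the first moment bound only for $\beta=0$. When $\ln d/\ln\ln n\to\infty$, the maximum density determines the threshold on every constraint hypergraph, and this fails for polylogarithmic domains.

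Three borderline cases are left open: $\beta=k-1$, $d^k\ln(1/p)\sim\ln n$, and $pd$ tending to $1$ from below while condition (ii) fails. Also, the hypergraphs of Claim \ref{clB} have variables of very large degree. It would be interesting to know whether, at constant tightness, condition (ii) suffices on every $k$-uniform hypergraph with distinct scopes and degrees $d^{o(1)}$.

\end{document}
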